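\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\Sy}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\FW}{\mathrm{FW}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\range}{range}

\title{The complexity parameter of the factor width cone\\ and of its substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the best possible complexity parameter of a self-concordant barrier for the cone of $n\times n$ matrices of factor width $k$, a question raised by Kirschner and de~Klerk [arXiv:2301.06368, 2023]. For $k=2$, the scaled diagonally dominant cone, it is exactly $\binom n2+1$, and we give an optimal barrier for the dual cone in closed form. For every $3\le k\le n-2$ it lies between $\binom n2+1$ and $\binom n2+n$, and for $k=n-1$ it is $(2-o(1))n$. The positive semidefinite cone has parameter $n$, and we show that the loss is common to approximations by small blocks. Every full-dimensional sum of semidefinite blocks of order $b$, in any bases, has parameter at least $n(n+1)/(2b)$. This is tight within a factor of two. A bound of order $n^2/(b+\log M)$ holds for every inner approximation that contains the scaled diagonally dominant cone and has an extended formulation with $M$ such blocks. Finally, an inner approximation that contains the factor width $k$ cone needs $M\ge\binom nk/\binom bk$. In particular, the usual formulation has the smallest possible number of $k\times k$ blocks.
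\end{abstract}

\section{Introduction}\label{sec:intro}

A common way to approach a large semidefinite program (SDP) is to replace the cone $\Sy^n_+$ of positive semidefinite (psd) matrices by a subcone built from small blocks. Ahmadi and Majumdar \cite{AM} used the diagonally dominant and scaled diagonally dominant matrices for this purpose. The latter form the second member of the hierarchy of \emph{factor width} cones $\FW_n(k)$ \cite{Boman}. Later work improved these approximations by changing the basis \cite{AH}, by adding blocks \cite{ADH}, or by merging blocks \cite{ZSP}. Roig-Solvas and Sznaier \cite{RS} and Kirschner and de~Klerk \cite{KdK} turned them into convergent algorithms for SDP.

How well an interior point method (IPM) can handle a cone depends on the complexity parameter $\vartheta$ of the barrier, since the standard iteration bound is $O(\sqrt\vartheta\log(1/\varepsilon))$. For $\Sy^n_+$ the optimal value is $n$. The barrier used in \cite{KdK} is defined on a product of $\binom nk$ psd cones and has parameter $k\binom nk$. That paper ends by asking for a computable barrier for $\FW_n(k)$ itself and for its parameter. It also suggests that a variant of the cone with fewer blocks may be more tractable. General constructions give the upper bound $n(n+1)/2$ \cite{Fox,Hil14}. The efficiently computable barrier of Song and Zhang \cite{SZ}, applied to the dual cone, gives $O(k^2n^2\log^2n)$. The only earlier lower bound that we know of is $n$, which comes from the diagonal matrices.

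In this paper we determine the optimal parameter exactly for $k=2$, and up to a factor $1+o(1)$ for all other $k$. It is about $n^2/2$ throughout the range $2\le k\le n-2$, which is almost the largest value that any cone of this dimension can have. We then ask how much can be gained by passing to a different cone or a different formulation. We obtain lower bounds on the parameter and on the number of blocks, and simple constructions nearly attain both.

\subsection{The factor width cone}

We write $[n]=\{1,\dots,n\}$ and equip the space $\Sy^n$ of symmetric matrices with $\langle X,Y\rangle=\tr(XY)$. The unit vectors are $e_i$, the all-ones vector is $\one$, and $\one_J$ is the indicator vector of $J\subseteq[n]$. Logarithms are natural. Following \cite{KdK}, $S_{J,J}$ denotes a principal submatrix, and $Y_J^{\to n}$ is the $n\times n$ matrix obtained by placing $Y_J$ in the rows and columns $J$ and padding with zeros.

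Let $\J$ be a family of subsets of $[n]$ such that any two indices lie in a common member. Then
\[
\K_\J=\Big\{\sum_{J\in\J}Y_J^{\to n}:Y_J\succeq0\Big\}\quad\text{and}\quad
\K_\J^*=\{S\in\Sy^n:S_{J,J}\succeq0\text{ for all }J\in\J\}
\]
are dual to each other. Both are proper, that is, closed, convex, pointed and full-dimensional. For $2\le k\le n$, the family of all $k$-element sets gives $\FW_n(k)$. This is the cone generated by the matrices $xx^T$ where $x$ has at most $k$ nonzero entries. If $n=ps$ and $[n]$ is split into $p\ge2$ groups of size $s$, then the unions of two groups give the \emph{block factor-width-two} cone of \cite{ZSP}. It contains $\FW_n(2)$.

\subsection{Substitutes for the factor width cone}

We consider two classes of possible replacements. The first allows any number of blocks in any bases.

\begin{definition}
A \emph{sum of blocks of order $b$} is a cone
\[
\K=\Big\{\sum_{j=1}^MU_jY_jU_j^T:Y_j\in\Sy^b_+\Big\},\qquad U_1,\dots,U_M\in\R^{n\times b}.
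\]
\end{definition}

Such a cone is closed, being a sum of finitely many faces of $\Sy^n_+$. The inner approximations in \cite{ADH,AH,AM,KdK,RS,ZSP} are of this form. The second class also allows auxiliary variables and linear equations between the blocks.

\begin{definition}[see \cite{GPT,Sau}]
Let $\C_1,\dots,\C_M$ be nonzero proper cones. A closed convex cone $\K$ has a \emph{lift} over $\C=\C_1\times\dots\times\C_M$ if $\K=\pi(\C\cap L)$ for some linear map $\pi$ and linear subspace $L$.
\end{definition}

\subsection*{Outline of the paper}

Section \ref{sec:ipm} recalls what we need about barriers, states the results, and compares them with earlier work. The proofs follow. We construct barriers in Section \ref{sec:barriers}, derive lower bounds from faces in Section \ref{sec:faces}, and treat arbitrary lifts in Section \ref{sec:lifts}. Section \ref{sec:complexity} gives the consequences for iteration counts, and Section \ref{sec:discussion} describes what remains open.

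\section{Interior point methods and the complexity parameter}\label{sec:ipm}

Let $\K$ be a proper cone and let $f:\inte\K\to\R$ be a $C^3$ function with positive definite Hessian. Its local norm is $\|h\|_x=(D^2f(x)[h,h])^{1/2}$.

\begin{definition}[see \cite{NN}]
The functional $f$ is \emph{self-concordant} if it tends to infinity at the boundary of $\K$ and $|D^3f(x)[h,h,h]|\le2\|h\|_x^3$ for all $x,h$. It is a \emph{barrier with parameter $\vartheta$} if also $\langle\nabla f(x),h\rangle^2\le\vartheta\|h\|_x^2$ for all $x,h$. The \emph{complexity parameter} $\vartheta(\K)$ is the infimum of the parameters of all barriers for $\K$.
\end{definition}

A self-concordant $f$ with $f(tx)=f(x)-\vartheta\log t$ for $t>0$ is called \emph{logarithmically homogeneous}. It is automatically a barrier with parameter $\vartheta$. All our upper bounds on $\vartheta(\K)$ come from barriers of this kind, while the lower bounds hold for all barriers.

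We use the following standard facts; see \cite[Ch.~2]{NN}, \cite[Ch.~5]{Nes} and \cite[\S3.3]{Ren}. Put $\omega(t)=t-\log(1+t)$.
\begin{enumerate}[(F1)]
\item Let $f$ be self-concordant. If $\|h\|_x<1$, then $x+h\in\inte\K$. Moreover,
\[
\omega(\|h\|_x)\le f(x+h)-f(x)-\langle\nabla f(x),h\rangle\le\omega(-\|h\|_x).
\]
The left inequality holds whenever $x+h\in\inte\K$, and the right one whenever $\|h\|_x<1$.
\item A barrier with parameter $\vartheta$ satisfies $\langle\nabla f(x),z-x\rangle\le\vartheta$ for all $z\in\K$. Also $\vartheta\ge1$.
\item The conjugate $f_*(s)=\sup_x\{-\langle s,x\rangle-f(x)\}$ of a barrier is self-concordant on $\inte\K^*$. The map $-\nabla f$ is a bijection from $\inte\K$ to $\inte\K^*$, with inverse $-\nabla f_*$. If $f$ is logarithmically homogeneous, then so is $f_*$, with the same parameter.
\item Every proper cone of dimension $d$ has a logarithmically homogeneous barrier with parameter $d$ \cite{Fox,Hil14}.
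\end{enumerate}

\subsection{Main results}

The two ends of the hierarchy are the nonnegative diagonal matrices and $\Sy^n_+$. Both have parameter $n$. Our first theorem covers all the other levels.

\begin{theorem}\label{thm:parameter}
Let $\K$ be $\FW_n(k)$ or its dual cone, where $n\ge2$.
\begin{enumerate}[(i)]
\item If $k=2$, then $\vartheta(\K)=\binom n2+1$.
\item If $3\le k\le n-2$, then $\binom n2+1\le\vartheta(\K)\le\binom n2+n$.
\item If $k=n-1\ge2$, then $2n+1-\lceil\sqrt{2n}\,\rceil\le\vartheta(\K)\le2n-2$.
\end{enumerate}
\end{theorem}

In (ii) the square roots of the two bounds differ by less than one. The upper bounds in (i) and (iii) come from the following formula.

\begin{theorem}\label{thm:formula}
For $2\le k\le n$ the functional
\begin{equation}\label{eq:formula}
f_{n,k}(S)=-\sum_{|J|=k}\log\det S_{J,J}+\frac{\binom nk-1}{\binom n{k-1}}\sum_{|R|=k-1}\log\det S_{R,R}
\end{equation}
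is a logarithmically homogeneous barrier for $\FW_n(k)^*$ with parameter $\binom nk+k-1$. Its conjugate is a barrier for $\FW_n(k)$ with the same parameter.
\end{theorem}

The next theorem shows that a large parameter is the price of small blocks, however they are arranged.

\begin{theorem}\label{thm:substitutes}
Let $\K\subseteq\Sy^n_+$ be a proper cone, where $n\ge2$.
\begin{enumerate}[(i)]
\item If $\K$ is a sum of any number of blocks of order $b$, then
\[
\min\{\vartheta(\K),\vartheta(\K^*)\}\ge\frac{n(n+1)}{2b}.
\]
\item If $\K\supseteq\FW_n(2)$ and $\K$ has a lift over $(\Sy^b_+)^M$, then
\[
\min\{\vartheta(\K),\vartheta(\K^*)\}\ge\frac{\binom n2}{2000\,(b+\log M)}.
\]
\item If $\K$ is the block factor-width-two cone with groups of size $b/2$, then
\[
\vartheta(\K)=\vartheta(\K^*)=\frac{n^2}{b}-\frac{n-b}{2}.
\]
\end{enumerate}
\end{theorem}

Thus no sum of blocks of the same order improves on the parameter of the cone from \cite{ZSP} by more than a factor of two. Some hypothesis such as $\K\supseteq\FW_n(2)$ is needed in (ii). A circular cone inscribed in $\Sy^n_+$ has parameter $2$ and has a lift with $O(n^2)$ blocks of order two.

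The last result concerns the number of blocks. For a closed pointed convex cone $\C$, let $\ell(\C)$ be the largest $r$ for which there is a chain of faces $\{0\}=\F_0\subsetneq\F_1\subsetneq\dots\subsetneq\F_r=\C$. This is one less than the quantity studied in \cite{IL,Sau}. We have $\ell(\Sy^b_+)=b$. A second order cone of any dimension has $\ell\le2$, and a polyhedral cone has $\ell=\dim\C$.

\begin{theorem}\label{thm:count}
Let $2\le k\le n$ and $\FW_n(k)\subseteq\K\subseteq\Sy^n_+$. If $\K$ has a lift over a product of semialgebraic cones $\C_1,\dots,\C_M$, then
\[
\sum_{j=1}^M\binom{\ell(\C_j)}{k}\ge\binom nk.
\]
In particular, a lift over $(\Sy^b_+)^M$ requires $b\ge k$ and $M\ge\binom nk/\binom bk$.
\end{theorem}

For $b=k$ the usual formulation of $\FW_n(k)$ attains this bound. For fixed $b>k$ it is attained up to a factor $1+o(1)$ as $n\to\infty$. Indeed, by R\"odl's theorem \cite{Rodl}, all $k$-subsets of $[n]$ can be covered by a family $\J$ of $(1+o(1))\binom nk/\binom bk$ sets of size $b$, and then $\K_\J\supseteq\FW_n(k)$.

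\subsection*{Relation to earlier work}

Optimal parameters are known for homogeneous cones \cite{GT} and for several other families; see, e.g., \cite{FS,Hil13}. The classical lower bound is due to Nesterov and Nemirovskii \cite[Prop.~2.3.6]{NN} and uses a simple vertex of a polyhedron. Section \ref{sec:faces} builds on their argument. The barriers of Section \ref{sec:barriers} extend the clique tree formula for chordal sparsity patterns \cite{ADV} to families of blocks that have no clique tree.

Fawzi \cite{Faw19}, Averkov \cite{Ave} and Saunderson \cite{Sau} showed that certain cones have no lift at all over a product of small cones. Theorem \ref{thm:count} counts the factors when a lift does exist, and its case $k=n$ recovers Averkov's theorem that $\Sy^n_+$ has no lift with blocks of order $n-1$. Lower bounds on the number of blocks are also known for the cut polytope \cite{FP} and for constant-factor approximations of $\Sy^n_+$ \cite{Faw21,SP}. The cones in Theorems \ref{thm:substitutes} and \ref{thm:count} need not approximate $\Sy^n_+$ within a constant factor. Note also that a lower bound on the size of a lift gives no lower bound on the parameter of the cone itself.

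\section{Barrier functionals for $\FW_n(k)$ and its dual}\label{sec:barriers}

The sum of the log-determinant barriers of the blocks counts their overlaps many times. We remove part of this excess along a tree. Let $T$ be any tree with vertex set $\J$, and define
\begin{align*}
f_T(S)&=-\sum_{J\in\J}\log\det S_{J,J}+\sum_{\{J,J'\}\in E(T)}\log\det S_{J\cap J',J\cap J'},\\
\vartheta_T&=\sum_{J\in\J}|J|-\sum_{\{J,J'\}\in E(T)}|J\cap J'|.
\end{align*}
The empty matrix has determinant one. No running intersection property is assumed. Averaging does not preserve self-concordance in general, but it does for these functionals.

\begin{lemma}\label{lem:tree}
Every convex combination $f=\sum_Tp_Tf_T$ is a logarithmically homogeneous barrier for $\K_\J^*$ with parameter $\sum_Tp_T\vartheta_T$.
\end{lemma}

\begin{proof}
Homogeneity is clear. Let $S$ tend to a boundary point, at which the block $J_0$ is singular. Root $T$ at $J_0$, and write $\hat J$ for the parent of $J\ne J_0$. The inequalities of Fischer and Hadamard give
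\[
f_T(S)\ge-\log\det S_{J_0,J_0}-\sum_{J\ne J_0}\ \sum_{i\in J\setminus\hat J}\log S_{ii}.
\]
The diagonal entries stay bounded above. Hence each $f_T$ tends to infinity, and so does $f$.

Now fix $S\in\inte\K_\J^*$ and $H\in\Sy^n$. For a subset $R$ of a member of $\J$ and for $t>0$, let $\mu_R(t)$ be the number of eigenvalues of $S_{R,R}^{-1}H_{R,R}$ that exceed $t$. This equals the number of positive eigenvalues of $(H-tS)_{R,R}$, so it is nondecreasing in $R$. Put
\[
\nu_H(t)=\sum_Tp_T\Big(\sum_{J\in\J}\mu_J(t)-\sum_{\{J,J'\}\in E(T)}\mu_{J\cap J'}(t)\Big).
\]
Let $\lambda=\lambda(H)$ be the maximum of zero and the eigenvalues of all matrices $S_{J,J}^{-1}H_{J,J}$ with $J\in\J$. Then $\nu_H(t)=0$ for $t>\lambda$. If $0<t<\lambda$, choose $J_0$ with $\mu_{J_0}(t)\ge1$ and root every tree at $J_0$. The term belonging to $T$ becomes
\[
\mu_{J_0}(t)+\sum_{J\ne J_0}\big(\mu_J(t)-\mu_{J\cap\hat J}(t)\big)\ge1.
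\]
Thus $\nu_H\ge1$ on $(0,\lambda)$.

The second and third derivatives of $-\log\det S_{R,R}$ in direction $H$ are $\sum_i\lambda_i^2$ and $-2\sum_i\lambda_i^3$, where the $\lambda_i$ are the eigenvalues of $S_{R,R}^{-1}H_{R,R}$. With $q_r(H)=\int_0^\infty rt^{r-1}\nu_H(t)\,dt$, we therefore have
\[
D^2f(S)[H,H]=q_2(H)+q_2(-H),\qquad D^3f(S)[H,H,H]=-2\big(q_3(H)-q_3(-H)\big).
\]
Let $a=\int_0^\lambda2t(\nu_H(t)-1)\,dt\ge0$. Then $q_2(H)=\lambda^2+a$. Since $\nu_H-1\ge0$ on $(0,\lambda)$ and $u\mapsto u^{3/2}$ is convex,
\[
0\le q_3(H)\le\lambda^3+\tfrac32\lambda a\le(\lambda^2+a)^{3/2}=q_2(H)^{3/2}.
\]
The same holds for $-H$. It follows that
\[
|D^3f(S)[H,H,H]|\le2\max\{q_3(H),q_3(-H)\}\le2\big(D^2f(S)[H,H]\big)^{3/2}.
\]
Finally, a nonzero $H$ has a nonzero block, so $D^2f(S)[H,H]\ge\lambda(H)^2+\lambda(-H)^2>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
Join two $k$-subsets of $[n]$ if they share $k-1$ elements. The resulting graph is connected, and any spanning tree $T$ has
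\[
\vartheta_T=k\binom nk-(k-1)\Big(\binom nk-1\Big)=\binom nk+k-1.
\]
Average $f_T$ over the images of $T$ under all permutations of $[n]$. The total weight $\binom nk-1$ of the edges is then spread evenly over the $(k-1)$-subsets, which gives \eqref{eq:formula}. The claim follows from Lemma \ref{lem:tree} and (F3).
\end{proof}

\subsection*{The scaled diagonally dominant cone}

For $k=2$ write $s_i=S_{ii}$ and $\rho_{ij}=S_{ij}/\sqrt{s_is_j}$, and let $\gamma=(\binom n2+1)/n$. Formula \eqref{eq:formula} becomes
\[
f_{n,2}(S)=-\sum_{i<j}\log(1-\rho_{ij}^2)-\gamma\sum_{i=1}^n\log s_i.
\]
In the conjugate we can maximize over each $\rho_{ij}$ separately. This gives the barrier
\[
(f_{n,2})_*(X)=\max_{s>0}\Big\{\sum_{i=1}^n(\gamma\log s_i-X_{ii}s_i)+\sum_{i<j}\varphi\Big(\sqrt{1+4X_{ij}^2s_is_j}\Big)\Big\}
\]
for $\FW_n(2)$, where $\varphi(w)=w-1-\log\frac{1+w}{2}$. The objective is a partial maximum of a concave function, so it is concave. One evaluation of the primal barrier is therefore a smooth concave maximization in $n$ variables.

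\section{Relation of barriers and faces}\label{sec:faces}

We want lower bounds that apply to a cone and to its dual, without assuming homogeneity. The following lemma isolates the properties that survive conjugation.

\begin{lemma}\label{lem:potential}
Let $\K$ be proper, and suppose that $\K$ or $\K^*$ has a barrier with parameter $\vartheta$. Then there is a self-concordant $g$ on $\inte\K$ such that, for all $x\in\inte\K$ and $p\in\K$,
\begin{equation}\label{eq:potential}
-\langle\nabla g(x),x\rangle\le\vartheta,\qquad
-\langle\nabla g(x),p\rangle\ge\|p\|_x,\qquad
g(\tfrac12x+p)\le g(x)+\vartheta\log2.
\end{equation}
Here $\|\cdot\|_x$ is the local norm of $g$.
\end{lemma}

\begin{proof}
If $f$ is a barrier for $\K$, take $g=f$. If $f$ is a barrier for $\K^*$, take $g=f_*$. In both cases $s=-\nabla g(x)$ lies in $\inte\K^*$ by (F3). In the first case (F2) with $z=0$ gives $\langle s,x\rangle\le\vartheta$. In the second case $x=-\nabla f(s)$, and (F2) at the point $s$ gives the same bound.

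Since $-\nabla g$ takes values in $\K^*$, the function $g$ is nonincreasing in the direction $p$. By (F1),
\[
0\ge g(x+tp)-g(x)\ge t\langle\nabla g(x),p\rangle+\omega(t\|p\|_x)\qquad(t>0).
\]
Dividing by $t$ and letting $t\to\infty$ proves the second inequality. The first inequality gives $\frac{d}{dt}g(tx)\ge-\vartheta/t$. Hence $g(\frac12x+p)\le g(\frac12x)\le g(x)+\vartheta\log2$.
\end{proof}

The next lemma applies the argument of \cite[Prop.~2.3.6]{NN} to a chain of faces.

\begin{lemma}\label{lem:chain}
Every proper cone satisfies $\min\{\vartheta(\K),\vartheta(\K^*)\}\ge\ell(\K)$.
\end{lemma}

\begin{proof}
Take a chain $\{0\}=\F_0\subsetneq\dots\subsetneq\F_r=\K$ and a number $\delta>0$. We choose $p_i$ in the relative interior of $\F_i$ so that the sums $x_i=p_1+\dots+p_i$ satisfy
\begin{equation}\label{eq:outside}
x_i-(1+\delta)p_j\notin\K\qquad\text{for all }j\le i.
\end{equation}
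Start with $x_0=0$ and suppose that $p_1,\dots,p_{i-1}$ have been chosen. As $\K$ is closed, \eqref{eq:outside} holds for $j<i$ once $p_i$ is small enough. For $j=i$ the vector in question is $x_{i-1}-\delta p_i$. If it were in $\K$, then $x_{i-1}\in\F_{i-1}$ would force $p_i\in\F_{i-1}$, which is false.

The point $x=x_r$ lies in $\inte\K$. Let $g$ and $\vartheta$ be as in Lemma \ref{lem:potential}. By \eqref{eq:outside} and (F1) we have $\|p_j\|_x\ge1/(1+\delta)$. Therefore
\[
\vartheta\ge-\langle\nabla g(x),x\rangle=\sum_{j=1}^r-\langle\nabla g(x),p_j\rangle\ge\frac r{1+\delta}.
\]
Now let $\delta\to0$.
\end{proof}

\subsection{Faces of the factor width cone}

We begin with a class of cones for which Lemmas \ref{lem:tree} and \ref{lem:chain} give the same value.

\begin{lemma}\label{lem:design}
Let $p\ge2$, and let $\mathcal R$ be a family of subsets of $[p]$, each of size at least two, such that every pair lies in exactly one member. Let $n=ps$, identify $[n]$ with $[p]\times[s]$, and put $\J=\{R\times[s]:R\in\mathcal R\}$. Then
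\[
\vartheta(\K_\J)=\vartheta(\K_\J^*)=s\Big(1+\sum_{R\in\mathcal R}(|R|-1)\Big).
\]
\end{lemma}

\begin{proof}
The intersection graph of $\mathcal R$ is connected, and two adjacent members share exactly one point. For a spanning tree $T$ of this graph, $\vartheta_T=s\sum_R|R|-s(|\mathcal R|-1)$. This is the claimed value, so the upper bounds follow from Lemma \ref{lem:tree} and (F3).

For the lower bounds, write $\R^n=\R^p\otimes\R^s$ and consider the faces
\[
\mathcal G_i=\{X\in\K_\J:X(\one\otimes e_a)=0\text{ for all }a\le i\},\qquad i=0,\dots,s.
\]
They decrease strictly, since $(e_1\otimes e_i)(e_1\otimes e_i)^T\in\mathcal G_{i-1}\setminus\mathcal G_i$. The face $\mathcal G_s$ consists of the sums $X=\sum_RX_R$, where $X_R\succeq0$ has its range in $(\R^R\cap\one^\perp)\otimes\R^s$.

This decomposition is unique. Each off-diagonal $s\times s$ block of $X$ comes from a single summand, and the diagonal blocks of $X_R$ are then determined because its block rows sum to zero. Hence $\mathcal G_s$ is linearly isomorphic to $\prod_R\Sy_+^{s(|R|-1)}$, and
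\[
\ell(\K_\J)\ge s+\ell(\mathcal G_s)\ge s+s\sum_R(|R|-1).
\]
Lemma \ref{lem:chain} completes the proof.
\end{proof}

For $k\ge3$ the blocks of $\FW_n(k)$ overlap in more than one index. We use a different face, exposed by the matrix $kI-\one\one^T$. This matrix also appears in \cite{BDMS}, in the study of the distance from $\FW_n(k)^*$ to $\Sy^n_+$.

\begin{lemma}\label{lem:polyhedral}
For $2\le k\le n-2$ we have $\ell(\FW_n(k))\ge\binom n2+1$.
\end{lemma}

\begin{proof}
If $x$ has at most $k$ nonzero entries, then $k\|x\|^2\ge(\one^Tx)^2$. Equality holds exactly when $x$ is a multiple of some $\one_J$ with $|J|=k$. So $kI-\one\one^T$ exposes the face
\[
\F=\operatorname{cone}\{\one_J\one_J^T:|J|=k\}\ne\FW_n(k).
\]
This face is polyhedral, and hence $\ell(\FW_n(k))\ge\dim\F+1$.

The bound $\dim\F\ge\binom n2$ is a case of Gottlieb's theorem \cite{Got}. We include the short argument. Suppose that $H\in\Sy^n$ has zero diagonal and that $\one_J^TH\one_J=0$ whenever $|J|=k$. Fix $a\ne a'$. Comparing $R\cup\{a\}$ with $R\cup\{a'\}$ gives $\sum_{i\in R}(H_{ai}-H_{a'i})=0$ for every $(k-1)$-subset $R$ of the other $n-2$ indices. As $1\le k-1\le n-3$, the differences $H_{ai}-H_{a'i}$ are all equal, and so they vanish. By symmetry all off-diagonal entries of $H$ are equal, and therefore $H=0$. Thus no nonzero matrix with zero diagonal is orthogonal to $\F$.
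\end{proof}

For $k=n-1$ this face has only $n$ generators. We obtain a longer chain by finding such a face among matrices of rank about $\sqrt{2n}$.

\begin{lemma}\label{lem:last}
For $n\ge3$ we have $\ell(\FW_n(n-1))\ge2n+1-\lceil\sqrt{2n}\,\rceil$.
\end{lemma}

\begin{proof}
Let $m=\lceil\sqrt{2n}\,\rceil$, so that $3\le m\le n$, and let $Q=\operatorname{Diag}(-1,1,\dots,1)\in\Sy^m$. Consider the vectors $v=(1,u)$, where $u\in\R^{m-1}$ is a unit vector. They span $\R^m$, and a quadratic form that vanishes on all of them is a multiple of $Q$. The matrices $vv^T$ therefore span a space of dimension $\binom{m+1}2-1\ge n$. Starting from a basis of $\R^m$, choose such vectors $v_1,\dots,v_n$ that span $\R^m$ and for which the $v_iv_i^T$ are linearly independent. Define an injective linear map $U:\R^m\to\R^n$ by $(Uw)_i=v_i^TQw$.

For a subspace $W\subseteq\R^n$, let $\F_W$ be the face of $\FW_n(n-1)$ formed by the matrices with range in $W$. Put $W_m=\range U$. Then $\F_{W_m}$ is generated by the matrices $Uww^TU^T$ with $v_i^TQw=0$ for some $i$. If $v_i=(1,u)$ and $w=(w_0,w')$, this condition reads $w_0=u^Tw'$. It implies
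\[
w^TQw=\|w'\|^2-(u^Tw')^2\ge0,
\]
with equality exactly when $w$ is a multiple of $v_i$. So the functional $UYU^T\mapsto\langle Q,Y\rangle$ exposes a face of $\F_{W_m}$ with the $n$ linearly independent generators $Uv_iv_i^TU^T$. This face is not all of $\F_{W_m}$, because $m\ge3$. Hence $\ell(\F_{W_m})\ge n+1$.

Extend $W_m$ to a flag $W_m\subsetneq\dots\subsetneq W_n=\R^n$. On each $W_j$ some two coordinate functionals are linearly independent, so $W_j$ is spanned by its vectors that have a zero entry. The faces $\F_{W_j}$ therefore increase strictly, which adds $n-m$ steps to the chain.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:parameter}]
Part (i) is Lemma \ref{lem:design} with $s=1$ and $\mathcal R$ the family of all pairs. The lower bounds in (ii) and (iii) follow from Lemmas \ref{lem:chain}, \ref{lem:polyhedral} and \ref{lem:last}. The upper bound in (ii) is (F4), and the one in (iii) is Theorem \ref{thm:formula}.
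\end{proof}

\subsection{Cones described by small matrix inequalities}

A polyhedral cone has a face of codimension one. We show that a cone described by matrix inequalities of order $b$ has a face of codimension between one and $b$, regardless of how many inequalities there are. A related dimension count is used in \cite{LS} to bound the size of a matrix inequality for the Euclidean ball.

\begin{lemma}\label{lem:lmi}
Let $\C=\{z\in\R^d:A_j(z)\succeq0\text{ for all }j\in[M]\}$ be proper, where $d\ge1$ and the $A_j$ are linear maps into symmetric matrices of order at most $b$. Then $\ell(\C)\ge1+(d-1)/b$.
\end{lemma}

\begin{proof}
We first find a face $\F\ne\C$ with $\dim\F\ge d-b$. Fix $z_0\in\inte\C$. If $A_j(z_0)v=0$, then the functional $v^TA_j(\cdot)v$ is nonnegative on $\C$ and zero at an interior point, so it vanishes identically. Hence $A_j(z)v=0$ for all $z\in\C$, and so for all $z$. After removing these common kernels and applying congruences, we may assume that $A_j(z_0)=I$ for every $j$. Let $A(z)$ be the block diagonal matrix with blocks $A_j(z)$, and let $\lambda(z)$ be its smallest eigenvalue. The boundary of $\C$ is the set where $\lambda=0$.

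Choose a boundary point $z_1$ for which $r=\dim\ker A(z_1)$ is smallest. For any $z$, the point $z-\lambda(z)z_0$ lies on the boundary. Thus $\lambda(z)$ has multiplicity at least $r$ for every $z$. Pick $j$ and $v\ne0$ with $A_j(z_1)v=0$, and put
\[
V=\{z:A_j(z)v=0\}.
\]
Then $z_1\in V$ and $\dim V\ge d-b$.

Let $z\in V$ be close to $z_1$. All but the $r$ smallest eigenvalues of $A(z)$ are positive, and those $r$ eigenvalues are equal. Since $A(z)$ is singular, they are zero, and so $z\in\C$. Hence $\F=\C\cap V$ has the same dimension as $V$. It is the face exposed by $v^TA_j(\cdot)v$, and it does not contain $z_0$.

We now use induction on $d$, the case $d=1$ being trivial. If $d\ge2$, then either the face above or an extreme ray is a face $\F\ne\C$ with $\dim\F\ge\max\{d-b,1\}$. Since $\F=\C\cap\spa\F$, it satisfies the hypothesis of the lemma in its own span. Therefore
\[
\ell(\C)\ge1+\ell(\F)\ge2+\frac{\dim\F-1}{b}\ge1+\frac{d-1}b.\qedhere
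\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:substitutes}(i) and (iii)]
In (i) the dual cone is $\K^*=\{S:U_j^TSU_j\succeq0\text{ for all }j\}$. Apply Lemmas \ref{lem:lmi} and \ref{lem:chain} to $\K^*$ with $d=n(n+1)/2$, and note that $1+(d-1)/b\ge d/b$. For (iii), apply Lemma \ref{lem:design} with $s=b/2$, $p=n/s$, and $\mathcal R$ the family of all pairs. The value is $s(1+\binom p2)=n^2/b-(n-b)/2$.
\end{proof}

\section{Relation of barriers and lifts}\label{sec:lifts}

Lemma \ref{lem:lmi} does not extend to lifts, as the second order cone shows. We use the inclusion $\K\subseteq\Sy^n_+$ instead. A lift certifies each inequality $y^TXy\ge0$, and we differentiate the certificate twice with respect to $y$. On the face where $Xy=0$, this splits $X$ into one psd matrix for each factor of the lift. The certificates are those of the factorization theorem of \cite{GPT}. Passing to a point where they depend smoothly on $y$ is in the spirit of Scheiderer's work \cite{Sch}.

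\begin{lemma}\label{lem:split}
Let $\K\subseteq\Sy^n_+$ have a lift over a product of semialgebraic cones $\C_1,\dots,\C_M$. Then there are a vector $y\in\R^n$ with positive entries, faces $\F_j\ne\C_j$ of $\C_j$, and linear maps $\Phi_j$ with $\Phi_j(\F_j)\subseteq\Sy^n_+$, such that
\begin{equation}\label{eq:split}
\{X\in\K:Xy=0\}\subseteq\Phi_1(\F_1)+\dots+\Phi_M(\F_M).
\end{equation}
\end{lemma}

\begin{proof}
Write $\K=\pi(\C\cap L)$. The smallest face of $\C$ that contains $\C\cap L$ is a product $\C'=\C_1'\times\dots\times\C_M'$ of faces. We work in the span of $\C'$ and replace $L$ by its intersection with that span. Then $L$ meets the interior of $\C'$, so $(\C'\cap L)^*=(\C')^*+L^\perp$ by \cite[Cor.~16.4.2]{Roc}.

For $u\in\R^n$, the functional $Z\mapsto u^T\pi(Z)u$ is nonnegative on $\C'\cap L$. Hence there are $B_j(u)\in(\C_j')^*\subseteq\spa\C_j'$ with
\begin{equation}\label{eq:factor}
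u^T\pi(Z)u=\sum_{j=1}^M\langle B_j(u),Z_j\rangle\qquad\text{for all }Z\in L.
\end{equation}
These conditions on $(u,B_1,\dots,B_M)$ are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map is $C^2$ on a dense open set \cite[Ch.~6 and 7]{vdD}. So we may assume that the $B_j$ are $C^2$ on an open ball in the positive orthant. Shrinking the ball, we may also assume that each $B_j$ vanishes either everywhere or nowhere on it. Let $y$ be its center.

If $B_j$ vanishes on the ball, put $\F_j=\{0\}$ and $\Phi_j=0$. Otherwise put
\[
\F_j=\{Z_j\in\C_j':\langle B_j(y),Z_j\rangle=0\},\qquad
\Phi_j(Z_j)=\tfrac12\nabla_u^2\langle B_j(u),Z_j\rangle\big|_{u=y}.
\]
As $B_j(y)$ is a nonzero element of $\spa\C_j'$, the face $\F_j$ is strictly smaller than $\C'_j$. For $Z_j\in\F_j$, the nonnegative function $u\mapsto\langle B_j(u),Z_j\rangle$ vanishes at $y$. Its Hessian at $y$ is therefore psd.

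Finally, let $X=\pi(Z)$ with $Z\in\C'\cap L$ and $Xy=0$. At $u=y$ the terms on the right of \eqref{eq:factor} are nonnegative and sum to zero. So $Z_j\in\F_j$ for every $j$ with $B_j(y)\ne0$. Differentiating \eqref{eq:factor} twice at $y$ expresses $X$ as the sum of $\Phi_j(Z_j)$ over these $j$.
\end{proof}

The congruence $X\mapsto\operatorname{Diag}(y)X\operatorname{Diag}(y)$ maps $\Sy^n_+$ and $\FW_n(k)$ onto themselves. It also preserves lifts and complexity parameters. In both proofs below we may therefore assume that $y=\one$. We write
\[
\K_0=\{X\in\K:X\one=0\}.
\]

\subsection{The number of blocks}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Let $V_j$ be the span of the vectors $x$ with $xx^T\in\Phi_j(\F_j)$, and choose a basis $x_1,\dots,x_r$ of $V_j$ among these vectors. The sets
\[
\{Z_j\in\F_j:\range\Phi_j(Z_j)\subseteq\spa(x_1,\dots,x_i)\},\qquad i=0,\dots,r,
\]
are faces of $\F_j$, because $\Phi_j$ maps $\F_j$ into $\Sy^n_+$. They increase strictly, and $\F_j\ne\C_j$. Hence
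\begin{equation}\label{eq:dim}
\dim V_j\le\ell(\C_j)-1.
\end{equation}

For a $k$-subset $J$, let $W_J$ be the space of vectors that are supported on $J$ and orthogonal to $\one$. If $0\ne x\in W_J$, then $xx^T\in\K_0$. In the decomposition \eqref{eq:split} of this rank-one matrix, every term is a nonnegative multiple of $xx^T$, and at least one is nonzero. Thus $W_J\subseteq V_1\cup\dots\cup V_M$. A real vector space is not a finite union of proper subspaces, so $W_J\subseteq V_j$ for some $j$.

It remains to count the sets $J$ with $W_J\subseteq V_j$ for a fixed $j$. Call two indices $i,i'$ equivalent if $e_i-e_{i'}\in V_j$, and let $c_1,c_2,\dots$ be the sizes of the equivalence classes. Each such $J$ lies in a single class. By \eqref{eq:dim} we have $1+\sum_a(c_a-1)\le\ell(\C_j)$. For $k\ge2$ we also have $\binom ck+\binom{c'}k\le\binom{c+c'-1}k$, since two sets that meet in one point have no common $k$-subset. The count is therefore at most
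\[
\sum_a\binom{c_a}k\le\binom{\ell(\C_j)}k.
\]
Summing over $j$ proves the theorem.
\end{proof}

\subsection{The parameter of a cone with a lift}

Now let $\K$ be as in Theorem \ref{thm:substitutes}(ii), and put $N=\binom n2$. We will run a random walk in $\K^*$ that changes one off-diagonal entry at a time. Each step increases the barrier in expectation, while the small blocks keep the walk well inside the cone. This use of a martingale to bound the range of a strongly convex function goes back to the theory of uniform convexity \cite{Pis}. Estimates for small blocks similar to the next lemma appear in \cite{SP}.

Enumerate the pairs in $[n]$ as $\{i_t,j_t\}$ for $t\in[N]$. Let $\xi_1,\dots,\xi_N$ be independent uniform signs, and put
\[
E_t=e_{i_t}e_{j_t}^T+e_{j_t}e_{i_t}^T,\qquad D_t=\sum_{r\le t}\xi_rE_r,\qquad\kappa=4\sqrt{\log(4M9^{b-1})}.
\]
We call $D\in\Sy^n$ \emph{good} if $|\langle D,X\rangle|\le\kappa\tr X$ for all $X\in\K_0$.

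\begin{lemma}\label{lem:good}
With probability at least $1/2$, all of $D_1,\dots,D_N$ are good.
\end{lemma}

\begin{proof}
Fix $P\succeq0$ with $\tr P=1$. Then $\sum_t\langle E_t,P\rangle^2\le2\tr(P^2)\le2$. The maximal form of Hoeffding's inequality \cite{Hoe} gives
\begin{equation}\label{eq:hoeffding}
\Pr\Big[\max_t|\langle D_t,P\rangle|>\kappa/2\Big]\le2e^{-\kappa^2/16}=\frac1{2M9^{b-1}}.
\end{equation}

Identify the face $\F_j$ from Lemma \ref{lem:split} with $\Sy^{r}_+$, where $r\le b-1$. On $\R^r$ consider the quadratic forms $q(a)=\tr\Phi_j(aa^T)$ and $q_D(a)=\langle D,\Phi_j(aa^T)\rangle$. Since $\Phi_j(aa^T)\succeq0$, we have $|q_D|\le\|D\|_{\mathrm{op}}\,q$. So $q_D$ is a quadratic form on the Euclidean space $\R^r/\ker q$, with norm $\sqrt q$. The unit sphere of this space has a $\frac14$-net with at most $9^{b-1}$ points. The maximum of $|q_D|$ on the sphere is at most twice its maximum on the net \cite[\S4.2 and \S4.4]{Ver}.

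Apply \eqref{eq:hoeffding} with $P=\Phi_j(aa^T)$ for all $j$ and all net points $a$. By the union bound, with probability at least $1/2$ we have
\[
|\langle D_t,\Phi_j(aa^T)\rangle|\le\kappa\tr\Phi_j(aa^T)\qquad\text{for all }t,\ j\text{ and }a.
\]
By \eqref{eq:split}, every $X\in\K_0$ is a sum of matrices $\Phi_j(aa^T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:substitutes}(ii)]
Suppose that $\K$ or $\K^*$ has a barrier with parameter $\vartheta$. Let $g$ be the functional on $\inte\K^*$ given by Lemma \ref{lem:potential}. Let $\tau$ be the first $t$ for which $D_t$ is not good, with $\tau=N$ if there is none. Lemma \ref{lem:good} gives $\mathbb E\tau\ge N/2$. Since $D_0=0$ is good and $\|E_t\|_{\mathrm{op}}=1$,
\[
|\langle D_t,X\rangle|\le(\kappa+1)\tr X\qquad(X\in\K_0,\ t\le\tau).
\]

Put $\delta=1/(3(\kappa+1))$. For $t\le\tau$, the functional $\langle I+2\delta D_t,\cdot\rangle$ is positive on $\K_0\setminus\{0\}$. On the compact set $\{X\in\K:\tr X=1\}$, the function $\one^TX\one$ is nonnegative and vanishes only on $\K_0$. Moreover, the $D_t$ take only finitely many values. Hence there is a nonrandom $\rho\ge0$ such that the matrix $S_0=I+\rho\one\one^T$ satisfies
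\[
S_0+2\delta D_t\in\K^*\qquad\text{whenever }t\le\tau.
\]
As $S_0$ is positive definite, it lies in $\inte\K^*$. For $t\le\tau$ the point
\[
S_t=S_0+\delta D_t=\tfrac12S_0+\tfrac12(S_0+2\delta D_t)
\]
therefore lies in $\inte\K^*$, and \eqref{eq:potential} gives
\begin{equation}\label{eq:range}
g(S_t)\le g(S_0)+\vartheta\log2.
\end{equation}

The event $\{\tau\ge t\}$ is determined by $\xi_1,\dots,\xi_{t-1}$. On this event both $S_{t-1}\pm\delta E_t$ lie in $\inte\K^*$. The matrix $P_t=(e_{i_t}-e_{j_t})(e_{i_t}-e_{j_t})^T$ belongs to $\FW_n(2)\subseteq\K$. It is orthogonal to $\one\one^T$, and also to $D_{t-1}$, which vanishes on the diagonal and in position $(i_t,j_t)$. Consequently
\[
\langle S_{t-1}+E_t,P_t\rangle=2-2=0.
\]
So $S_{t-1}+E_t\notin\inte\K^*$, and $\|E_t\|_{S_{t-1}}\ge1$ by (F1). Averaging the lower bound in (F1) over the sign $\xi_t$ gives
\[
\mathbb E[g(S_t)-g(S_{t-1})\mid\xi_1,\dots,\xi_{t-1}]\ge\omega(\delta)\ge\delta^2/3\qquad\text{on }\{\tau\ge t\}.
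\]
Summing over $t$ and using \eqref{eq:range}, we obtain
\[
\vartheta\log2\ge\mathbb E\,g(S_\tau)-g(S_0)\ge\frac{\delta^2}3\,\mathbb E\tau\ge\frac{N}{54(\kappa+1)^2}.
\]
Finally, $\kappa^2\le36(b+\log M)$, so $(\kappa+1)^2\le49(b+\log M)$. The result follows because $54\cdot49\log2<2000$.
\end{proof}

\section{Complexity analysis}\label{sec:complexity}

For primal-dual methods with short steps, the parameter governs the actual number of iterations as well as the upper bound on it. This observation is due to Nesterov and Todd \cite{NT}. We give a direct proof in the form that we need.

Fix a logarithmically homogeneous barrier $f$ for $\K$, and let $0<\varepsilon<1$. A \emph{short-step sequence} is a sequence of points $(X_t,S_t)\in\inte\K\times\inte\K^*$ such that $S_0=-\mu\nabla f(X_0)$ for some $\mu>0$, and
\[
\|X_{t+1}-X_t\|_{X_t}\le\tfrac12,\qquad\|S_{t+1}-S_t\|_{S_t}\le\tfrac12.
\]
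The norms are those of $f$ and $f_*$, respectively. The condition on $S_0$ holds at every point of a primal-dual central path. The later iterates need not stay near that path.

\begin{lemma}[cf.\ \cite{NT}]\label{lem:steps}
Let $f$ have parameter $\vartheta$. If a short-step sequence satisfies $\langle X_t,S_t\rangle\le\varepsilon\langle X_0,S_0\rangle$, then $t\ge\frac23\sqrt\vartheta\log(1/\varepsilon)$.
\end{lemma}

\begin{proof}
Inserting the point $\vartheta X/\langle X,S\rangle$ in the definition of $f_*(S)$ gives
\[
f(X)+f_*(S)\ge-\vartheta+\vartheta\log\frac{\vartheta}{\langle X,S\rangle}.
\]
Equality holds at $(X_0,S_0)$, since $\langle X_0,S_0\rangle=\mu\vartheta$ and $S_0=-\nabla f(X_0/\mu)$. Hence $f+f_*$ has increased by at least $\vartheta\log(1/\varepsilon)$ after $t$ steps. By (F1), one step increases each of $f$ and $f_*$ by at most $\frac12\sqrt\vartheta+\omega(-\frac12)\le\frac34\sqrt\vartheta$.
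\end{proof}

Conversely, suppose that a conic program and its dual are strictly feasible. Following the central path then gives a feasible short-step sequence that reduces the duality gap by the factor $\varepsilon\le\frac12$ in $O(\sqrt\vartheta\log(1/\varepsilon))$ steps \cite{NN,NT}. Together with Lemma \ref{lem:steps} and Theorems \ref{thm:parameter} and \ref{thm:substitutes}, this yields the following result.

\begin{theorem}\label{thm:steps}
Consider a conic program over a proper cone $\K\subseteq\Sy^n_+$, with strictly feasible primal and dual, and let $0<\varepsilon\le\frac12$. Count the short steps needed to reduce the duality gap by the factor $\varepsilon$.
\begin{enumerate}[(i)]
\item If $\K=\FW_n(k)$ with $2\le k\le n-2$, then every logarithmically homogeneous barrier needs at least $\frac n3\log(1/\varepsilon)$ steps. For a suitable barrier $O(n\log(1/\varepsilon))$ steps suffice.
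\item If $\K$ is a sum of blocks of order $b$, then every such barrier needs at least $\frac{n}{3\sqrt b}\log(1/\varepsilon)$ steps. For the block factor-width-two cone $O(\frac n{\sqrt b}\log(1/\varepsilon))$ steps suffice.
\end{enumerate}
\end{theorem}

These lower bounds hold on every instance. A sum of blocks can thus match the $O(\sqrt n\log(1/\varepsilon))$ short steps of the original SDP only if its blocks have order $\Omega(n)$.

\section{Discussion and future prospects}\label{sec:discussion}

\subsection*{Computability of the barriers}

The functional \eqref{eq:formula} and its derivatives can be assembled block by block, so it keeps the parallel structure sought in \cite{KdK}. Its parameter is optimal for $k=2$ and asymptotically optimal for $k\in\{n-2,n-1\}$. For fixed $k\ge3$ it improves on $k\binom nk$ only by a factor of about $k$. In that range Theorem \ref{thm:parameter} shows that the barrier of \cite{SZ} is optimal up to a factor $O(\log^2n)$. We do not know a formula as simple as \eqref{eq:formula} with parameter $O(n^2)$, even for $k=3$.

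One should not expect an IPM for $\FW_n(k)$ whose running time is polynomial in both $n$ and $k$. Maximizing $\langle A,X\rangle$ over the matrices of trace one in this cone is sparse principal component analysis, which is NP-hard when $k$ is part of the input \cite{Mag}.

\subsection*{The remaining gaps}

For $3\le k\le n-2$ we have not determined the exact parameter. The bounds in Theorem \ref{thm:parameter}(ii) differ by $n-1$, and it is natural to ask whether the value is always $\binom n2+1$. For $k=n-1$ the bounds agree when $n\le5$ and differ by $O(\sqrt n)$ in general. We also do not know whether the term $\log M$ in Theorem \ref{thm:substitutes}(ii) is necessary.

\subsection*{Consequences for factor width methods}

Theorem \ref{thm:steps} concerns short steps with a barrier for one fixed cone. It does not cover long steps, barriers tailored to a low-dimensional feasible set, or methods that change the cone between steps, such as the one in \cite{KdK}. Within its scope, any saving from small blocks has to come from cheaper iterations. That saving must outweigh a factor of order $\sqrt{n/b}$ in the number of iterations, and Theorem \ref{thm:count} limits how far the number of blocks in each iteration can be reduced.

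\begin{thebibliography}{99}

\bibitem{ADH} A.~A. Ahmadi, S.~Dash, and G.~Hall. Optimization over structured subsets of positive semidefinite matrices via column generation. \emph{Discrete Optimization}, 24:129--151, 2017.

\bibitem{AH} A.~A. Ahmadi and G.~Hall. Sum of squares basis pursuit with linear and second order cone programming. \emph{Contemporary Mathematics}, 685:27--53, 2017.

\bibitem{AM} A.~A. Ahmadi and A.~Majumdar. DSOS and SDSOS optimization: More tractable alternatives to sum of squares and semidefinite optimization. \emph{SIAM Journal on Applied Algebra and Geometry}, 3(2):193--230, 2019.

\bibitem{ADV} M.~S. Andersen, J.~Dahl, and L.~Vandenberghe. Implementation of nonsymmetric interior-point methods for linear optimization over sparse matrix cones. \emph{Mathematical Programming Computation}, 2:167--201, 2010.

\bibitem{Ave} G.~Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. \emph{SIAM Journal on Applied Algebra and Geometry}, 3(1):128--151, 2019.

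\bibitem{BDMS} G.~Blekherman, S.~S. Dey, M.~Molinaro, and S.~Sun. Sparse PSD approximation of the PSD cone. \emph{Mathematical Programming}, 191(2):981--1004, 2022.

\bibitem{Boman} E.~G. Boman, D.~Chen, O.~Parekh, and S.~Toledo. On factor width and symmetric H-matrices. \emph{Linear Algebra and its Applications}, 405:239--248, 2005.

\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

\bibitem{Faw19} H.~Fawzi. On representing the positive semidefinite cone using the second-order cone. \emph{Mathematical Programming}, 175:109--118, 2019.

\bibitem{Faw21} H.~Fawzi. On polyhedral approximations of the positive semidefinite cone. \emph{Mathematics of Operations Research}, 46(4), 2021. arXiv:1811.09649.

\bibitem{FP} H.~Fawzi and P.~A. Parrilo. Exponential lower bounds on fixed-size psd rank and semidefinite extension complexity. arXiv:1311.2571, 2013.

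\bibitem{FS} H.~Fawzi and J.~Saunderson. Optimal self-concordant barriers for quantum relative entropies. arXiv:2205.04581, 2022.

\bibitem{Fox} D.~J.~F. Fox. A Schwarz lemma for K\"ahler affine metrics and the canonical potential of a proper convex cone. \emph{Annali di Matematica Pura ed Applicata}, 194:1--42, 2015.

\bibitem{Got} D.~H. Gottlieb. A certain class of incidence matrices. \emph{Proceedings of the American Mathematical Society}, 17:1233--1237, 1966.

\bibitem{GPT} J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas. Lifts of convex sets and cone factorizations. \emph{Mathematics of Operations Research}, 38(2):248--264, 2013.

\bibitem{GT} O.~G\"uler and L.~Tun\c{c}el. Characterization of the barrier parameter of homogeneous convex cones. \emph{Mathematical Programming}, 81:55--76, 1998.

\bibitem{Hil13} R.~Hildebrand. A lower bound on the barrier parameter of barriers for convex cones. \emph{Mathematical Programming}, 142:311--329, 2013.

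\bibitem{Hil14} R.~Hildebrand. Canonical barriers on convex cones. \emph{Mathematics of Operations Research}, 39(3):841--850, 2014.

\bibitem{Hoe} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{IL} M.~Ito and B.~F. Louren\c{c}o. A bound on the Carath\'eodory number. \emph{Linear Algebra and its Applications}, 532:347--363, 2017.

\bibitem{KdK} F.~Kirschner and E.~de~Klerk. A predictor-corrector algorithm for semidefinite programming that uses the factor width cone. arXiv:2301.06368, 2023.

\bibitem{LS} G.~Li and K.~Shu. Bounds on the semidefinite programming complexity of the Euclidean ball. arXiv:2609.21089, 2026.

\bibitem{Mag} M.~Magdon-Ismail. NP-hardness and inapproximability of sparse PCA. \emph{Information Processing Letters}, 126:35--38, 2017.

\bibitem{Nes} Yu.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, second edition, 2018.

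\bibitem{NN} Yu.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{NT} Yu.~Nesterov and M.~J. Todd. On the Riemannian geometry defined by self-concordant barriers and interior-point methods. \emph{Foundations of Computational Mathematics}, 2:333--361, 2002.

\bibitem{Pis} G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel Journal of Mathematics}, 20:326--350, 1975.

\bibitem{Ren} J.~Renegar. \emph{A Mathematical View of Interior-Point Methods in Convex Optimization}. SIAM, 2001.

\bibitem{Roc} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Rodl} V.~R\"odl. On a packing and covering problem. \emph{European Journal of Combinatorics}, 6:69--78, 1985.

\bibitem{RS} B.~Roig-Solvas and M.~Sznaier. A globally convergent LP and SOCP-based algorithm for semidefinite programming. arXiv:2202.12374, 2022.

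\bibitem{Sau} J.~Saunderson. Limitations on the expressive power of convex cones without long chains of faces. \emph{SIAM Journal on Optimization}, 30(1):1033--1047, 2020.

\bibitem{Sch} C.~Scheiderer. Spectrahedral shadows. \emph{SIAM Journal on Applied Algebra and Geometry}, 2(1):26--44, 2018.

\bibitem{SP} D.~Song and P.~A. Parrilo. On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones. arXiv:2105.02080, 2021.

\bibitem{SZ} Z.~Song and R.~Zhang. A matrix Lee--Sidford barrier and faster semidefinite programming. arXiv:2611.30757, 2026.

\bibitem{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{ZSP} Y.~Zheng, A.~Sootla, and A.~Papachristodoulou. Block factor-width-two matrices and their applications to semidefinite and sum-of-squares optimization. \emph{IEEE Transactions on Automatic Control}, 2022. arXiv:1909.11076.

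\end{thebibliography}
\end{document}
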